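\documentclass[pre,onecolumn,tightenlines,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}

\title{Ensembles with equipartition and the least violation of scale invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study joint distributions of $f$ variables with values in a fixed finite set, such as the elements of an adjacency matrix, which satisfy asymptotic equipartition over $e^{h_f}$ states with $h_f\to\infty$. No symmetry is assumed. Suppose that summing over any one variable reproduces the distribution of $f-1$ variables within $(\Delta+o(1))/f$ in total variation. It is shown that either $h_f$ is linear in $f$ up to a slowly varying factor, or the number of states lies between $f^{1-o(1)}$ and $f^{\lfloor\Delta\rfloor+o(1)}$. For every real $d\geq1$, the least $\Delta$ compatible with $f^d$ states is exactly $\lceil d\rceil$, and it is reached by an ensemble whose entropy $S_q$ is extensive at $q=1-1/d$. For integer $d$, the restricted random graph of Bertuola and Pato is such an ensemble. Any rate slower than $1/f$ allows stretched exponential growth.
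\end{abstract}
\maketitle

\section{Introduction}

Random matrix ensembles supply joint distributions $P_f$ for any number $f$ of variables, and the distributions at successive sizes can be compared. Bertuola and Pato\cite{BP} used them to ask when the nonadditive entropy\cite{Tsallis}
\begin{equation}
S_q(f)=\frac{1}{q-1}\Big(1-\sum_{x:\,P_f(x)>0}P_f(x)^q\Big)
\end{equation}
is extensive, meaning that $S_q/f$ has a finite nonzero limit. Following Tsallis, Gell-Mann and Sato\cite{TGS}, they related this to scale invariance, the property that summing $P_f$ over any one variable gives $P_{f-1}$. For adjacency matrices they found two behaviors. Disordered graphs\cite{BCP}, which are mixtures of Erd\H{o}s--R\'enyi (ER) graphs, are strictly scale invariant, and their entropy was found to be extensive only as $q\to1$. The ER graph restricted to at most $d$ edges occupies about $f^d$ states and is extensive at $q=1-1/d$, but its scale invariance is only asymptotic.

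The first behavior was also obtained by Hanel, Thurner and Tsallis\cite{HTT} from the de Finetti representation. The second goes back to Ref.~\cite{TGS}, and Ruseckas\cite{Ruseckas} found it in a spin chain without permutation symmetry. Hanel and Thurner\cite{HT} showed that wider restrictions produce intermediate growth laws, such as stretched exponentials, each with its own extensive entropy. These works do not say how nearly scale invariant a restricted ensemble can be, or which growth laws are compatible with a given accuracy.

Let $P_f$ be a distribution on the words $x=x_1\cdots x_f$ over a fixed alphabet of $\kappa$ letters, given for all large $f$. Let $D_i$ remove the $i$th letter, so that $D_iP_f$ is a marginal of $P_f$. We measure the violation of scale invariance by
\begin{equation}
\delta_f=\max_{1\le i\le f}\|D_iP_f-P_{f-1}\|,\qquad
\Delta=\limsup_{f\to\infty}f\delta_f ,
\end{equation}
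where $\|P-Q\|=\frac12\sum_x|P(x)-Q(x)|$. References~\cite{BP,TGS} look instead at the ratios $D_iP_f/P_{f-1}$. The largest deviation of these ratios from one is at least $\delta_f$, so our lower bounds apply to it too.

Let $X$ be a sample of $P_f$ and $I=-\ln P_f(X)$. We say that the family has \emph{equipartition over $e^{h_f}$ states} if
\begin{equation}
h_f\to\infty\qquad\text{and}\qquad I/h_f\to1\ \text{in probability}. \label{aep}
\end{equation}
This gives a meaning to the effective volume of phase space. It holds for every uniform distribution on a number of states tending to infinity.

\begin{theorem}
Let $P_f$ be any family over a fixed finite alphabet which satisfies (\ref{aep}) and has $\Delta<\infty$. Then either
\begin{equation}
\lim_{f\to\infty}\frac{h_{\lfloor\lambda f\rfloor}}{h_f}=\lambda\quad\text{for every }\lambda>0, \label{BG}
\end{equation}
and in particular $h_f=f^{1+o(1)}$, or
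\begin{equation}
1\le\liminf_{f\to\infty}\frac{h_f}{\ln f}\le\limsup_{f\to\infty}\frac{h_f}{\ln f}\le\lfloor\Delta\rfloor . \label{power}
\end{equation}
\end{theorem}

Thus, under equipartition, an accuracy of order $1/f$ leaves only the two kinds of growth met in Ref.~\cite{BP}, nearly exponential and polynomial. If $\Delta<1$, only the first remains. Neither the constant nor the rate can be improved.

\begin{theorem}
(a) For every real $d\geq1$ there is a binary family with equipartition over $f^d$ states and $\Delta=\lceil d\rceil$, whose entropy $S_q$ is extensive at $q=1-1/d$. For integer $d$, the restricted ER ensemble of Ref.~\cite{BP}, at a fixed edge probability, is such a family.

(b) For every $0<a<1$ and every sequence $\omega_f\to\infty$, there is a binary family with equipartition over $\exp(f^a)$ states and $\delta_f\le\omega_f/f$ for all large $f$.
\end{theorem}

The bound can be expressed through entropies alone. Suppose that $S_q$ is extensive with $0\le q<1$, and put $d=1/(1-q)$. Then $\E e^{I/d}=\sum_xP_f(x)^q=O(f)$, so $\E(I-d\ln f)_+=O(1)$. Hence the Shannon entropy $S_1=\E I$ is at most $d\ln f+O(1)$. If it reaches this value to leading order, then $\E|I-d\ln f|=o(\ln f)$ and (\ref{aep}) holds. Theorem 1 therefore gives
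\begin{equation}
S_q\ \text{extensive and}\ S_1\sim\frac{\ln f}{1-q}
\quad\Longrightarrow\quad
\limsup_{f\to\infty}f\delta_f\geq\Big\lceil\frac1{1-q}\Big\rceil . \label{cor}
\end{equation}
The ensembles of Theorem 2(a) give equality for every $0\le q<1$. The condition on $S_1$ cannot be omitted, as we show at the end of Sec.~III.

Two results outside statistical mechanics are close to Theorem 1. When every $\delta_f$ vanishes, the theorem of Ryll-Nardzewski\cite{RN,Kallenberg} makes the variables a mixture of independent, identically distributed ones. Errors of order $1/f$ are not summable, however, and $P_f$ need not be near any such mixture. Also, classes of objects closed under deletion are known to jump from polynomial to exponential size, as Kaiser and Klazar\cite{KK} proved for permutations. Here the set of typical words need not be closed under deletion, and every real exponent $d\geq1$ occurs. Among our tools, Lemma 1 adapts the averaging argument behind the Ryll-Nardzewski theorem, and the counting in Lemma 3 is the usual source coding argument\cite{CT}. Following the merging of runs is familiar from the deletion channel\cite{KM}.

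\section{Arbitrary occupation of phase space}

In this section we prove Theorem 1. We first show that approximate scale invariance determines $I$, to leading order, as an explicit function of the word $X$. We then follow this function when a fraction of the variables is removed.

Throughout, (\ref{aep}) holds and $\Delta<\infty$. We write $h=h_f$, and note that $h=O(f)$ because there are only $\kappa^f$ words. Limits may be taken along any sequence of sizes tending to infinity, and $o_P(h)$ is a quantity whose ratio to $h$ tends to zero in probability. Fix $A\geq1$ with $f\delta_f\le A$ for all $f$. Constants $C$ depend only on $A$ and $\kappa$.

Let $X_S$ be the subword of $X$ on a set $S$ of $m$ positions chosen independently of $X$. Removing the other variables one at a time gives
\begin{equation}
\|\text{law}(X_S)-P_m\|\le\sum_{m<k\le f}\delta_k\le A\,\frac{f-m}{m}. \label{sub}
\end{equation}
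This is at most $1/2$ when $m\geq\theta_0f$, where $\theta_0=2A/(2A+1)$.

\subsection{Interchange of neighboring variables}

Let $\tau_i$ interchange the letters at positions $i$ and $i+1$. The main error in the following estimate is proportional to the probability that these letters differ. This matters because our words may be almost constant.

\begin{lemma}
If the event $E$ depends only on $x_1,\dots,x_{i-1}$, then for every integer $L\geq1$,
\begin{equation}
\sum_{x\in E}|P_f(x)-P_f(\tau_ix)|\le C\left[\frac{\Prob(E,\ X_i\ne X_{i+1})}{L}+\frac Lf\right].
\end{equation}
\end{lemma}

\pf Draw a word from $P_{f+4L-2}$ and write it as $u\,z_1\cdots z_{4L}\,v$, with $u$ of length $i-1$. By (\ref{sub}), for each $j<k$ the law of $u\,z_jz_k\,v$ is within $\epsilon=4AL/f$ of $P_f$. Divide the $z_j$ into four consecutive groups of $L$, and let $\phi_t(c)$ be the frequency of the letter $c$ in group $t$. For letters $c\ne c'$, put
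\begin{equation}
U=\phi_1(c)-\phi_3(c),\qquad V=\phi_2(c')-\phi_4(c').
\end{equation}
Let $\sigma(u,v)$ be the sign of $P_f(ucc'v)-P_f(uc'cv)$ if $u\in E$, and zero otherwise. In three of the four products making up $UV$, the letter $c$ precedes $c'$, and their signs are $+,-,+$. In the fourth, $c'$ precedes $c$ and the sign is $-$. Therefore
\begin{equation}
\E[\sigma UV]=\sum_{u\in E,\,v}|P_f(ucc'v)-P_f(uc'cv)|+O(\epsilon).
\end{equation}

Write $LU=\sum_js_jy_j$, where $y_j$ is the indicator of $z_j=c$ and $s_j\in\{0,\pm1\}$. Since $\sum s_j=0$ and $\sum s_j^2=2L$,
\begin{equation}
L^2U^2=-\sum_{j<k}s_js_k(y_j-y_k)^2,\qquad -\sum_{j<k}s_js_k=L.
\end{equation}
All the expectations $\E[1_E(y_j-y_k)^2]$ are within $\epsilon$ of one number, which is at most $\Prob(E,X_i\ne X_{i+1})$. Hence $\E[1_EU^2]\le\Prob(E,X_i\ne X_{i+1})/L+O(\epsilon)$, and the same holds for $V$. Use $2|UV|\le U^2+V^2$ and sum over $c\neq c'$.
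\epf

\subsection{Runs, blocks and the number of states}

A \emph{run} of a word is a maximal interval of equal letters. Let $R$ be the number of runs and $r_1,\dots,r_R$ their lengths. All runs but the last are called \emph{closed}.

Given $K\geq1$, cut the word into blocks $b_1,\dots,b_s$ of length $K$, where $s=\lfloor f/K\rfloor$, leaving a remainder of fewer than $K$ letters. Let $e^{\beta(b)}$ be the number of distinct rearrangements of a block $b$. Let $\nu(b)$ be the number of its entries that differ from a most frequent letter. A block is \emph{mixed} if it is not constant, and then
\begin{equation}
\beta(b)\geq\max\{\ln K,\ \nu(b)\ln2\}. \label{beta}
\end{equation}
The second bound follows by factoring the multinomial coefficient into binomial ones and using $\binom{j+k}{k}\geq2^k$ for $j\geq k$.

A \emph{stretch} is a maximal sequence of consecutive, identical, constant blocks. Its length $\ell$ is its number of blocks, and it is \emph{closed} if it does not contain $b_s$. The mixed blocks and the stretches are the \emph{pieces} of the word, and $J_K$ is their number. Define
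\begin{equation}
B_K=\sum_{a=1}^s\beta(b_a),\qquad
T_K=\sum_{\text{closed stretches}}\ln\ell,\qquad
\Lambda_K=B_K+T_K .
\end{equation}
In particular $J_1=R$ and $\Lambda_1=T_1=\sum_{j<R}\ln r_j$. These functions are evaluated at $X$ unless another word is shown.

Rare words with very many runs must be kept out of our expectations. Put $R_0=\lfloor5h\rfloor$, let $E_a$ be the event that $b_1\cdots b_{a-1}$ has at most $R_0$ runs, and set $B_K^*=\sum_a1_{E_a}\beta(b_a)$.

\begin{lemma}
If $K=o(\ln h)$, then $B_K^*+T_K\le I+o_P(h)$.
\end{lemma}

\pf Let $m_a$ be the composition of $b_a$, that is, the list of the multiplicities of its letters. The chain rule gives
\begin{equation}
I\geq\sum_a-\ln\Prob(b_a\mid m_a,b_{<a})+\sum_a-\ln\Prob(m_a\mid b_{<a}), \label{chain}
\end{equation}
and every term is nonnegative. We compare the first sum with $B_K^*$ and the second with $T_K$.

Let $p_a$ be the law of $b_1\cdots b_a$, and $\bar p_a$ its average over the permutations of the positions in block $a$. Term $a$ of the first sum equals $\beta(b_a)-\ln(p_a/\bar p_a)$. As $p_a/\bar p_a\le\kappa^K$, we have $p_a\ln_+(p_a/\bar p_a)\le\kappa^K|p_a-\bar p_a|$. A permutation of block $a$ is a product of at most $K^2$ interchanges $\tau_i$ inside it, and these preserve $E_a$. The blocks for which $E_a$ holds contain in all at most $R_0+K$ pairs of unequal neighbors. Lemma 1, with $L=\lceil\sqrt h\rceil$, now gives
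\begin{equation}
\E\sum_a1_{E_a}\ln_+\frac{p_a}{\bar p_a}\le CK^2\kappa^K\left(\frac{R_0+K}{L}+L\right)=o(h).
\end{equation}
So the first sum in (\ref{chain}) is at least $B_K^*-o_P(h)$.

Next let $u$ be a sequence of $a+1$ blocks whose last block begins a stretch. Let $\pi(u)$ be the probability that $X$ begins with $u$. Let $g(u,\ell)$ be the probability that, in addition, this stretch is closed and has length $\ell$. On that event, terms $a+2,\dots,a+\ell+1$ of the second sum add up to at least $-\ln[g(u,\ell)/\pi(u)]$. Different stretches use disjoint sets of terms. Summation by parts gives
\begin{equation}
\ell g(u,\ell)=\sum_{k\le\ell}g(u,k)+\sum_{k<\ell}k\,[g(u,k+1)-g(u,k)]\le\pi(u)+V(u),
\end{equation}
where $V(u)=\sum_{k\geq1}k\,[g(u,k+1)-g(u,k)]_+$. The stretch therefore contributes at least $\ln\ell-V(u)/\pi(u)$. The expected total of the corrections $V(u)/\pi(u)$ is at most $\sum_uV(u)$.

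To bound this sum, fix a block position $j$ and consider all pairs $(u,k)$ with $a<j\le a+k\le s-2$. Pairs with $a+k>s-2$ can be ignored, since they have $g(u,k+1)=0$. Let $F(u,k)$ be the set of words of length $f-K$ which begin with $u$, and in which the stretch begun there is closed and has length $k$. These sets are disjoint, because each specifies the stretch containing block $j$ and everything before it.

If block $s$ is removed from $X$, the result lies in $F(u,k)$ with probability $g(u,k)$. If block $j$ is removed, it does so with probability at least $g(u,k+1)$. By (\ref{sub}) the two laws are within $4AK/f$, so the sum of $[g(u,k+1)-g(u,k)]_+$ over these pairs is at most $4AK/f$. Summing over $j$ counts each pair $k$ times, and gives $\sum_uV(u)\le4A$. Hence the second sum in (\ref{chain}) is at least $T_K-o_P(h)$.
\epf

\begin{lemma}
(a) $T_1\le h+o_P(h)$, and $R\le R_0$ with probability tending to one.

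(b) $h\geq(1-o(1))\ln f$.

(c) If $K\to\infty$ and $K=o(\ln h)$, then $J_K=o_P(h)$ and $\Lambda_K=h+o_P(h)$.

(d) Along any sequence of sizes on which $R=o_P(h)$, we have $T_1=h+o_P(h)$.
\end{lemma}

\pf (a) By Lemma 2, both $T_1$ and $B_2^*$ are at most $h+o_P(h)$. If $R>R_0$, the first $R_0$ runs are closed. At most $T_1/\ln2$ of them have length two or more. Each of the others lies in a mixed block of length two counted in $B_2^*$, so there are at most $2B_2^*/\ln2$ of them. Since $3/\ln2<5$, the probability of $R>R_0$ tends to zero.

(b) By (\ref{aep}), the $\kappa$ constant words have probability $o(1)$. Remove the first $\lfloor(1-\theta_0)f\rfloor$ letters of $X$. By (\ref{sub}), what remains is nonconstant with probability at least $1/2-o(1)$. In that case the closed runs cover at least $(1-\theta_0)f$ positions, so $T_1\geq\ln[(1-\theta_0)f/R]$. Part (a) gives $(1+o(1))h\geq\ln f-\ln h-C$, which proves (b).

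(c) By (a) and Lemma 2, $\Lambda_K\le h+o_P(h)$. Distinct closed stretches lie in distinct closed runs of length at least $K$. With (\ref{beta}), this gives $J_K\le1+(B_K+T_1)/\ln K=o_P(h)$.

For the lower bound on $\Lambda_K$, fix $\epsilon>0$. Grouping the blocks by composition,
\begin{equation}
\sum_{b\ \rm mixed}e^{-(1+\epsilon)\beta(b)}+\kappa\sum_{\ell\geq1}\ell^{-1-\epsilon}
\le\kappa\sum_{\nu\geq1}(\nu+1)^\kappa2^{-\epsilon\nu}+\kappa\sum_{\ell\geq1}\ell^{-1-\epsilon}.
\end{equation}
Choose $c_\epsilon>0$, independent of $K$, so that the right side is at most $e^{c_\epsilon}/2$. A word of length $f$ is determined by the ordered list of its mixed blocks and closed stretches, the letter of the nonclosed stretch if there is one, and the remainder. Summing over lists of every length,
\begin{equation}
\E\,e^{I-(1+\epsilon)\Lambda_K-c_\epsilon J_K}\le\sum_xe^{-(1+\epsilon)\Lambda_K(x)-c_\epsilon J_K(x)}\le2\kappa^K . \label{kraft}
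\end{equation}
Markov's inequality gives $I\le(1+\epsilon)\Lambda_K+c_\epsilon J_K+o_P(h)$. As $\epsilon$ is arbitrary, (c) follows.

(d) Use (a), and (\ref{kraft}) with $K=1$.
\epf

\subsection{Decimation}

From now on $K=\lfloor\ln\ln\ln f\rfloor$. Fix $\theta\in(\theta_0,1)$ and put $K'=\lfloor\theta K\rfloor$. In each block of $X$ keep $K'$ positions, chosen uniformly and independently of everything else, and discard the remainder. This produces a word $Y$ of length $f'=sK'\sim\theta f$, with blocks $b_a'$ of length $K'$.

By Lemma 3(b), Lemma 3(c) applies both to $(f,K)$ and to $(f',K')$. Together with (\ref{sub}), it shows that for every $\epsilon>0$,
\begin{equation}
\limsup\Prob\big(|\Lambda_{K'}(Y)-h_{f'}|>\epsilon h_{f'}\big)\le A\,\frac{1-\theta}{\theta}<\frac12 . \label{transfer}
\end{equation}
We now estimate $\Lambda_{K'}(Y)$ directly from $X$. For $\rho\geq1$, let $T_K^\rho$ be the sum of $\ln\min(\ell,\rho)$ over the closed stretches of $X$.

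\begin{lemma}
If $\ln\rho=o(h)$, then
\begin{equation}
\Lambda_{K'}(Y)\le h-(1-\theta)(B_K+T_K^\rho)+o_P(h). \label{loss}
\end{equation}
If $\ln f=o(h)$, then $\Lambda_{K'}(Y)=\theta h+o_P(h)$.
\end{lemma}

\pf \emph{Mixed blocks.} Fix a mixed block $b$. Let $H(k)$ be the Shannon entropy of the first $k$ letters of a uniformly random rearrangement of $b$. By exchangeability $H$ is concave, with $H(0)=0$ and $H(K)=\beta(b)$. Thus
\begin{equation}
(K'/K)\,\beta(b)\le H(K')\le K'H(1).
\end{equation}
Stirling's formula gives $KH(1)\le\beta(b)+C\ln(1+\nu(b))$. Also, $H(K')-\E\beta(b')$ is the entropy of the composition of $b'$, which lies between $0$ and $\kappa\ln(1+\nu(b))$. By (\ref{beta}) these errors are $o(\beta(b))$, so $\E\beta(b')=(\theta+o(1))\beta(b)$ uniformly in $b$. Given $X$, the $\beta(b_a')$ are independent, and their sum has variance at most $CKB_K=o_P(h^2)$. Therefore
\begin{equation}
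B_{K'}(Y)=\theta B_K+o_P(h). \label{blocks}
\end{equation}

\emph{Merging of stretches.} Call a block of $X$ \emph{isolated} if it lies between two stretches of the same letter $c$ and has exactly one entry different from $c$. Give it the weight $w=\ln\min(\ell_-,\ell_+,\rho)$, where $\ell_\pm$ are the lengths of these stretches. The total weight $W$ is at most $T_K$. With probability $1-K'/K$ the exceptional entry is discarded and the two stretches merge. Let $W'$ be the total weight of the blocks where this happens. Its variance given $X$ is at most $W\ln\rho$, so $W'=(1-\theta)W+o_P(h)$. We claim that
\begin{equation}
T_{K'}(Y)\le T_K-W'+J_K . \label{merge}
\end{equation}

A stretch of $Y$ is a union of some number $j$ of consecutive pieces of $X$, where a mixed block counts as a piece of length one. Mark its longest piece if the stretch is closed, and its last piece otherwise. To each isolated block in it, assign the neighboring stretch on the side away from the marked piece (either side if the block is itself marked). This assignment is injective. So the sum of $\ln\ell$ over the unmarked pieces is at least the total weight of the isolated blocks in this stretch. A closed stretch of $Y$ contributes to $T_{K'}(Y)$ at most $\ln j$ plus the $\ln\ell$ of its marked piece, and a nonclosed one contributes nothing. Summing over the stretches of $Y$ proves (\ref{merge}).

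\emph{Abundance of isolated blocks.} We show next that $W\geq T_K^\rho-o_P(h)$. Let $N(r)$ be the number of closed runs of length at least $r$, which is the number of occurrences of patterns $c^rc'$ with $c'\ne c$. Let $M(r)\le N(r)$ be the number of occurrences of patterns $c^rc'c^r$. Real arguments are rounded up. For $t\geq1$, at most $N(Kt)$ closed stretches have $\ell\geq t$, and at least $M(3Kt)$ isolated blocks have $\min(\ell_-,\ell_+)\geq t$. Hence
\begin{equation}
T_K^\rho-W\le\int_1^\rho[N(Kt)-M(3Kt)]\,\frac{dt}{t}. \label{layer}
\end{equation}

Let $N^*$ and $M^*$ count only the patterns that begin in one of the first $R_0$ runs. By Lemma 3(a), they agree with $N$ and $M$ with probability tending to one. For integers $r\geq1$ and $i\le f-2r$, consider the set of words $y$ of length $f-1$ for which $y_1\cdots y_i$ has at most $R_0$ runs and $y_i=\cdots=y_{i+2r-1}$. Apart from the condition on the prefix, $D_{i+r}X$ is in this set when $X_i\cdots X_{i+2r}$ is constant or of the form $c^rc'c^r$. Likewise, $D_{i+2r}X$ is in it when the same window is constant or of the form $c^{2r}c'$. The two probabilities differ by at most $2\delta_f$. Summing over $i$ gives
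\begin{equation}
\E M^*(r)\geq\E N^*(2r)-2A .
\end{equation}
Since $2\lceil3Kt\rceil\le8Kt$, we obtain
\begin{equation}
\E\int_1^\rho[N^*(Kt)-M^*(3Kt)]\,\frac{dt}{t}\le(\ln8)\,\E N^*(K)+2A\ln\rho .
\end{equation}
We have $N^*(K)\le5h$ always, and $N^*(K)\le T_1/\ln K=o_P(h)$. The right side is therefore $o(h)$. The integrand is nonnegative, so Markov's inequality and (\ref{layer}) give $W\geq T_K^\rho-o_P(h)$. With (\ref{blocks}), (\ref{merge}) and Lemma 3(c), this proves (\ref{loss}).

\emph{The case $\ln f=o(h)$.} Taking $\rho=f$ in (\ref{loss}) gives $\Lambda_{K'}(Y)\le\theta h+o_P(h)$. For the reverse bound, take each closed stretch of $X$, and choose in the following block one entry different from its letter. These entries are kept independently with probability $K'/K$. When one is kept, a closed stretch of $Y$ ends at the same place and is at least as long. Chebyshev's inequality, with conditional variance at most $T_K\ln f$, gives $T_{K'}(Y)\geq\theta T_K-o_P(h)$. Now add (\ref{blocks}).
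\epf

\subsection{Growth faster than any power}

The sequence $h_f$ is almost increasing, in the sense that
\begin{equation}
h_m\le(1+o(1))\,h_f\qquad\text{uniformly for }\theta_0f\le m\le f. \label{mono}
\end{equation}
Indeed, for each $\epsilon>0$, a set of at most $e^{(1+\epsilon)h_f}$ words has $P_f$-probability $1-o(1)$. By (\ref{sub}), their prefixes of length $m$ have $P_m$-probability at least $1/2-o(1)$. By (\ref{aep}), there are then at least $e^{(1-\epsilon)h_m}/3$ such prefixes.

Take any sequence of sizes on which $h_f/\ln f\to\infty$. Lemma 4 and (\ref{transfer}) give $h_{f'}\sim\theta h_f$ for each $\theta\in(\theta_0,1)$. Using (\ref{mono}) to compare with nearby values of $\theta$, we find along this sequence that
\begin{equation}
m\le f,\quad m/f\to\theta\in(\theta_0,1]\quad\Longrightarrow\quad h_m/h_f\to\theta . \label{linear}
\end{equation}

Fix $\theta_1\in(\theta_0,1)$. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that
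\begin{equation}
m\geq C_\epsilon,\quad h_m\geq C_\epsilon\ln m,\quad m\le f\le m/\theta_1
\quad\Longrightarrow\quad\Big|\frac{h_f}{h_m}-\frac fm\Big|\le\epsilon . \label{step}
\end{equation}
Otherwise there would be counterexamples with $m\to\infty$ and $h_m/\ln m\to\infty$. They would have $h_f/\ln f\to\infty$ by (\ref{mono}), and a subsequence would contradict (\ref{linear}).

Suppose that $h_f/\ln f$ is unbounded. Take $\epsilon=(1/\theta_1-1)/2$ and a large $m_0$ with $h_{m_0}\geq C_\epsilon\ln m_0$, and put $m_{k+1}=\lfloor m_k/\theta_1\rfloor$. By induction, (\ref{step}) applies at every step and $h_{m_k}/\ln m_k$ grows geometrically. By (\ref{mono}), $h_f/\ln f\to\infty$ through all sizes. So (\ref{linear}) holds through all sizes, and a finite number of applications gives (\ref{BG}). It also gives $h_{m_{k+1}}/h_{m_k}\to1/\theta_1$, and hence $h_f=f^{1+o(1)}$.

\subsection{Growth bounded by a power}

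Suppose now that $d=\limsup h_f/\ln f$ is finite. Lemma 3(b) gives the first inequality in (\ref{power}). It remains to prove that $\lceil d\rceil\le\Delta$.

Choose a rapidly increasing sequence of sizes $n$ with $h_n\sim d\ln n$. By (\ref{mono}) and the definition of $d$, we have $h_f\sim d\ln n$ uniformly for $n\le f\le3n$. In the rest of this section, $f$ ranges over the intervals $[2n,3n]$.

We first describe a typical word. Let $\rho=f^{o(1)}$. Since $h_{f'}\sim h$, Eqs.~(\ref{transfer}) and (\ref{loss}) give, for each $\epsilon>0$,
\begin{equation}
\limsup\Prob(B_K+T_K^\rho>\epsilon h)\le A(1-\theta)/\theta .
\end{equation}
The left side does not depend on $\theta$. Letting $\theta\to1$ shows that $B_K+T_K^\rho=o_P(h)$. A block $b$ contains at most $2\nu(b)$ pairs of unequal neighbors, so $R\le2B_K/\ln2+J_K+K=o_P(h)$. By Lemma 3(d),
\begin{equation}
T_1/\ln n\to d\qquad\text{in probability}. \label{T1}
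\end{equation}
By Lemma 3(c), the closed stretches longer than $\rho$ contribute $(d+o_P(1))\ln f$ to $\Lambda_K$. Each contributes at most $\ln f$. Hence $N(\rho)\geq\lceil d\rceil$ with probability tending to one.

The last run is long as well. For $0\le k\le f^{3/4}$, the laws of $X_1\cdots X_{f-k}$ and $X_{k+1}\cdots X_f$ differ by $o(1)$, by (\ref{sub}). So $\Prob(r_R<\sqrt f)$ is within $o(1)$ of the probability that $X$ is nonconstant on the $\lceil\sqrt f\rceil$ positions ending at $f-k$. When $R\le5h$, this happens for a fraction $O(f^{-1/4}\ln f)$ of the values of $k$. Averaging over $k$ gives $\Prob(r_R<\sqrt f)\to0$.

Let $r=\lceil n^\eta\rceil$, and let $N'$ count all runs of length at least $2r$, including the last. For every $\epsilon>0$ there is an $\eta\in(0,1/3)$ such that, for all large $n$,
\begin{equation}
\Prob(N'\geq\lceil d\rceil+1)\geq1-\epsilon\qquad(2n\le f\le3n). \label{long}
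\end{equation}
If there were not, (\ref{long}) would fail along a sequence of sizes with $\eta\to0$, contrary to the two preceding paragraphs.

We now test scale invariance on a particular function. For a word $y$ of any length, put
\begin{equation}
\chi(y)=\Big(1-\frac4\eta\Big|\frac{T_1(y)}{\ln n}-d\Big|\Big)_+ .
\end{equation}
Let $\psi_i(y)=1$ if the window $y_{i-r}\cdots y_{i+r-1}$ exists and is constant, and $\psi_i(y)=0$ otherwise. Then $\Psi(y)=\sum_i\psi_i(y)$ counts the constant windows of length $2r$. For $x$ of length $f$, define
\begin{equation}
\Gamma(x)=\Psi(x)\chi(x)-\sum_{i=1}^f\psi_i(D_ix)\chi(D_ix),
\end{equation}
and let $\Phi_f$ be the mean of $\Psi\chi$ under $P_f$. Each function $\psi_i\chi$ takes values in $[0,1]$, so the definition of $\delta_f$ gives
\begin{equation}
\E\,\Gamma(X)\le\Phi_f-\Phi_{f-1}+f\delta_f . \label{balance}
\end{equation}

There are two kinds of positions with $\psi_i(D_ix)=1$. For the first kind, $x_{i-r}\cdots x_{i+r}$ is constant. There are $\Psi(x)-N'(x)$ such positions. Removing one from a run of length $r_j$ lowers $T_1$ by at most $2/r_j$, so the resulting changes of $\chi$ add up to at most $8N'/(\eta\ln n)$ in absolute value. For the second kind, the window is $c^rc'c^r$. There are $M(r)$ such positions. Removing one merges two runs of length at least $r$, which lowers $T_1$ by an amount between $\ln(r/2)$ and $\ln f$. For large $n$, therefore, $\chi(x)$ and $\chi(D_ix)$ cannot both be positive.

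If $T_1(x)>(d+3)\ln n$, every term of $\Gamma(x)$ vanishes. Otherwise $N'$ and $M(r)$ are at most $1+(d+3)/\eta$. Thus $|\Gamma|$ is bounded by a constant depending only on $d$ and $\eta$, and $\Gamma=N'\chi+o(1)$ wherever $\chi>0$. By (\ref{T1}), $\chi(X)\to1$ in probability. With (\ref{long}), we get uniformly in $f$
\begin{equation}
\E\,\Gamma(X)\geq(1-\epsilon)(\lceil d\rceil+1)-o(1).
\end{equation}

Finally, $f-2rR\le\Psi\le f$ shows that $\Phi_f\sim f$, so $\Phi_{3n}-\Phi_{2n}\sim n$. Averaging (\ref{balance}) over $2n<f\le3n$ and letting $n\to\infty$ gives
\begin{equation}
(1-\epsilon)(\lceil d\rceil+1)\le1+\Delta .
\end{equation}
Since $\epsilon$ is arbitrary, $\lceil d\rceil\le\Delta$. This completes the proof of Theorem 1.

\section{Optimal occupation of phase space}

We now show that the bounds of the last section are reached, which proves Theorem 2. All variables in this section are binary, and can be read as the elements above the diagonal of an adjacency matrix, listed in a fixed order.

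\subsection{Integer exponents}

At a fixed edge probability, the restricted ER ensemble of Ref.~\cite{BP} gives a word with $k\le d$ ones the probability
\begin{equation}
P_f(x)=\frac{e^{-\alpha k}}{Z_f},\qquad Z_f=\sum_{k=0}^d\binom fke^{-\alpha k},
\end{equation}
with $\alpha$ fixed. Words with $k=d$ carry probability $1-o(1)$, so (\ref{aep}) holds with $h_f=d\ln f$, and $S_1\sim d\ln f$. As found in Ref.~\cite{BP}, $\sum_xP_f(x)^q\sim(f^d/d!)^{1-q}$, so $S_q$ is extensive at $q=1-1/d$.

Since $Z_f$ is a polynomial of degree $d$, we have $Z_{f-1}/Z_f=1-d/f+O(f^{-2})$. The ratio $D_iP_f/P_{f-1}$ equals $Z_{f-1}/Z_f$ on words with $k=d$. On words with $k<d$ it equals $(1+e^{-\alpha})Z_{f-1}/Z_f$, which exceeds one for large $f$. Hence
\begin{equation}
\delta_f=P_{f-1}(k=d)\Big(1-\frac{Z_{f-1}}{Z_f}\Big)\sim\frac df .
\end{equation}
By Theorem 1, no family over a finite alphabet with equipartition over $f^d$ states has a smaller $\Delta$.

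\subsection{Noninteger exponents}

Let $d=k+\gamma$, with $k\geq1$ an integer and $0<\gamma<1$, and put $q=1-1/d$. We use words with $k+1$ ones, two of which are held at a distance of about $f^\gamma$. Set
\begin{equation}
L=\ln\ln f,\qquad G=f^\gamma L^{d-1},\qquad G'=G/\ln f,
\end{equation}
and define, for integers $g\geq1$, the decreasing function
\begin{equation}
\varphi_f(g)=\int_{1/G}^{1/G'}e^{-tg}\,dt=\frac{e^{-g/G}-e^{-g/G'}}{g}.
\end{equation}
We have $\sum_ge^{-tg}=1/(e^t-1)$, which is at most $1/t$ and is asymptotic to $1/t$ as $t\to0$. Also, $\ln G$ and $\ln G'$ change by $O(1/f)$ between $f-1$ and $f$. It follows that
\begin{equation}
\sum_g\varphi_f(g)\sim L,\qquad\sum_gg\,\varphi_f(g)\le G,\qquad
\sum_g|\varphi_f(g)-\varphi_{f-1}(g)|=O(1/f). \label{phi}
\end{equation}
To the word whose ones are at $i_0<\dots<i_k$ we give the probability
\begin{equation}
P_f(x)=\frac1{Z_f}\sum_{a<b}\varphi_f(i_b-i_a),\qquad
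Z_f=\binom{f-2}{k-1}\sum_{g<f}(f-g)\varphi_f(g)\sim\frac{f^kL}{(k-1)!}. \label{model}
\end{equation}
Equivalently, a pair of positions is chosen with weight $\varphi_f$ of its separation, and then $k-1$ further positions are chosen uniformly. This description shows that $\Prob(X_i=1)\le(k+1+o(1))/f$, uniformly in $i$.

Let $Q$ be the distribution on words of length $f-1$ built in the same way from $\varphi_f$ instead of $\varphi_{f-1}$. By (\ref{phi}), $\|Q-P_{f-1}\|=O(1/(fL))$. The normalization of $Q$ is at most $Z_f$, and inserting a zero in a word can only increase the separations. Therefore $\Prob(X_i=0,\,D_iX=y)\le Q(y)$ for every $y$, which gives $\|D_iP_f-Q\|\le\Prob(X_i=1)$. We conclude that
\begin{equation}
\Delta\le k+1=\lceil d\rceil . \label{upper}
\end{equation}

For the entropy, dominated convergence gives $\sum_g\varphi_f(g)^q\sim c_qG^{1-q}$, where $c_q=\int_0^\infty v^{-q}e^{-qv}dv$. Since $t^q$ is subadditive,
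\begin{equation}
Z_f^q\sum_xP_f(x)^q\le\binom{f-2}{k-1}\sum_{g<f}(f-g)\varphi_f(g)^q\sim\frac{c_qf^kG^{1-q}}{(k-1)!}.
\end{equation}
For a matching lower bound, keep only the words with exactly one pair of ones at distance at most $g_0=f^{(1+\gamma)/2}$, and only the term of that pair in (\ref{model}). As $G\ll g_0\ll f$, this retains a fraction $1-o(1)$ of the sum over $g$ and of the choices of the other $k-1$ positions. Thus
\begin{equation}
\sum_xP_f(x)^q\sim c_q\Big(\frac{f^kG}{(k-1)!}\Big)^{1-q}L^{-q}=\frac{c_q}{[(k-1)!]^{1/d}}\,f ,
\end{equation}
and $S_q$ is extensive.

Since $\varphi_f\le1/G'$, every word has probability at most $f^{-d+o(1)}$. With the estimate preceding (\ref{cor}), this gives $S_1\sim d\ln f$ and equipartition over $f^d$ states. Theorem 1 then forces equality in (\ref{upper}), and Theorem 2(a) is proved.

\subsection{Disorder depending on the size}

For Theorem 2(b) we use disordered graphs\cite{BCP} whose weight changes slowly with $f$. Given $p$, let the variables be independent and equal to one with probability $p$. Let $\ln p$ be uniform on $[\ln p_f,\ \ln p_f+\epsilon_f]$, where $\epsilon_f\to0$, $p_f\to0$ and $fp_f\to\infty$. The number $k$ of ones satisfies $k/(fp_f)\to1$ in probability. For such $k$, we have $-\ln[p^k(1-p)^{f-k}]\sim fp_f\ln(1/p_f)$ uniformly over the range of $p$. So (\ref{aep}) holds with
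\begin{equation}
h_f=fp_f\ln(1/p_f).
\end{equation}
Removing a variable leaves a mixture with the same weight. Hence $\delta_f$ is at most the distance between the two uniform laws of $\ln p$, and
\begin{equation}
\delta_f\le\frac{2|\ln(p_f/p_{f-1})|+|\epsilon_f-\epsilon_{f-1}|}{\epsilon_f}. \label{drift}
\end{equation}

Take $p_f=f^{a-1}/[(1-a)\ln f]$, so that $h_f\sim f^a$. Put $t_f=\sup_{m\geq f}\omega_m^{-1/2}$. Start with $\epsilon_f=t_f$ at some large size, and continue by $\epsilon_f=\max(\epsilon_{f-1}-1/f,\ t_f)$. Then $\epsilon_f\to0$, and (\ref{drift}) gives $f\delta_f=O(\sqrt{\omega_f})$. This proves Theorem 2(b).

The choice $p_f=1/\ln f$, $\epsilon_f=(\ln f)^{-1/2}$ gives $\Delta=0$ and $h_f=f\ln\ln f/\ln f$. So (\ref{BG}) cannot be strengthened to say that $h_f/f$ has a positive limit.

Lastly, extensivity by itself gives no bound like (\ref{cor}). For $0<q<1$, draw a uniformly random word with probability $[f\,2^{-(1-q)f}]^{1/q}$, and take the zero word otherwise. Then $\sum_xP_f(x)^q\sim f$, while $\delta_f$ is exponentially small. Here the growth of $S_q$ comes from an event of exponentially small probability, which equipartition excludes.

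\section{Conclusion}

For variables with finitely many values and with equipartition, scale invariance to order $1/f$ allows only polynomial or nearly exponential growth of phase space. The stretched exponential classes of Ref.~\cite{HT} are excluded at this order, and appear at every slower rate. The least violation compatible with $f^d$ states, for real $d\geq1$, is $\Delta=\lceil d\rceil$. The restricted graph of Ref.~\cite{BP} is therefore optimal, even among ensembles with no symmetry, and the ensemble (\ref{model}) reaches the optimum at all the remaining values of $q$ between zero and one. Our argument uses the finiteness of the alphabet and the removal of single matrix elements. It does not cover the continuous ensembles of Ref.~\cite{BP}, or scale invariance defined by removing a whole row and column.

\end{document}
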